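# A geometric mean law for combining observational data sources to estimate causal effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large observational databases often lack some confounders, which are then measured on a small validation sample. The usual theory starts from an estimator that is consistent on the validation sample and uses the main data to lower its variance. We show that the main data can also supply consistency, and we determine how small the validation sample can be. Let the outcome model be linear in $p$ terms recorded in the main data and $q$ terms recorded only on $n_2$ validation units. We assume neither sparsity nor a model for the missing confounders. With at least $p$ units in the main data, the average causal effect can be estimated uniformly consistently if and only if $m=n_2^2/(n_2+p)\to\infty$ and $q\le m^{1+o(1)}$. The threshold for $n_2$ thus falls from $p+q$ to the geometric mean $\{q(p+q)\}^{1/2}$. When both sample sizes exceed their thresholds by a logarithmic factor, the minimax mean squared error is of order $1/m$. A one-pass recursion attains this rate and yields confidence intervals. The law holds pair by pair for several data sources, none of which need be complete. Outcome-dependent and sequential sampling cannot change its exponents.

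*Keywords:* Blockwise missing data; High-dimensional adjustment; Minimax rate; Missing confounder; Two-phase sampling.

## 1 Introduction

Claims databases and health records contain many units and thousands of covariates, but they often omit a confounder such as smoking status or a biomarker. A standard remedy is to measure the omitted variables on a validation sample. These measurements are expensive, so an investigator first wants to know how many are needed.

Several methods combine the two samples. Stürmer et al. (2005) and Lin and Chen (2014) summarize the confounders by propensity scores. Robins et al. (1994) characterize the efficient estimator, which involves the conditional distribution of the missing variables. Yang and Ding (2020) avoid modeling that distribution. Like Chen and Chen (2000), they take an estimator that is consistent on the validation data and subtract a correlated estimator of zero. Gan et al. (2021) study the sample complexity for a categorical confounder. In the framework of Yang and Ding (2020), the validation sample must support an adjustment for all confounders, including those that the main data already record. This requirement can fail badly for a rich database.

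In this article, we find the requirement that replaces it. We consider outcome models that are linear in $p$ terms available in the main data and $q$ terms available only in the validation data. Our results are as follows.

1. A validation sample of size $n_2$ has effective size $m=n_2^2/(n_2+p)$. Consistent estimation is possible exactly when $m\to\infty$ and $q\le m^{1+o(1)}$. Away from this boundary the minimax mean squared error is of order $1/m$ (Section 3).
2. With several sources, two blocks of dimensions $p_g$ and $p_h$ must be recorded together on about $(p_gp_h)^{1/2}$ units. No unit needs a complete record (Section 4.1).
3. For a fixed number of bounded missing terms, about $p^{1/2}$ validation units reproduce the complete-data regression estimate, with no distributional assumption on the main data (Section 4.2).
4. The lower bounds persist, up to a logarithm of the main sample size, under every sequential rule for choosing the validation units (Section 5).

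The closest mathematical results concern explained variance in one complete sample. With $p$ covariates of known covariance, Dicker (2014) and Verzelen and Gassiat (2018) obtain the rate $n^{-1/2}+p^{1/2}/n$. Our rate for $q=1$ has the same origin. With unknown covariance, Kong and Valiant (2018) show that consistency takes $p^{1-o(1)}$ observations. Here the joint covariance is unknown, yet far fewer complete observations suffice. Chen et al. (2024) and Lu (2026) study related functionals when the dimension is proportional to the sample size. For blockwise missing covariates, Xue et al. (2021) give inference under sparsity, and Risebrow and Berrett (2026) study minimax estimation of the coefficient vector. Geometric mean thresholds are known for unbalanced low-rank matrices (Cai et al., 2021). To our knowledge, the threshold for causal effects and its converse are new.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $x\vee y$ for $\max(x,y)$. Positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they depend only on the moment bounds and the numbers of sources and blocks. In a hypothesis, $c$ is sufficiently small and $C$ sufficiently large. All proofs are in the supplementary material.

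## 2 Basic setup

### 2.1 Notation: main data and validation data

Each unit has a binary treatment $A$, covariates $(X,U)$, potential outcomes $Y(0)$ and $Y(1)$, and observed outcome $Y=Y(A)$. The estimand is $\tau=E\{Y(1)-Y(0)\}$. The main data record $(A,X,Y)$ on a set $\mathcal S_1$ of $n_1$ independent and identically distributed units. The validation data add $U$ on a subset $\mathcal S_2$ of size $n_2$.

**Assumption 1.** $\mathcal S_2$ is chosen uniformly among the subsets of size $n_2$, independently of the data.

The analyst specifies terms $V_1=v_1(A,X)\in\mathbb R^p$ and $V_2=v_2(A,X,U)\in\mathbb R^q$. They may include nonlinear transformations and interactions. Let $V=v(A,X,U)$ stack $V_1$ and $V_2$, and define
$$
D=v(1,X,U)-v(0,X,U),\qquad a=E(D),\qquad b=E(VY),\qquad \Sigma=E(VV^\top).
$$

### 2.2 Identification and model assumptions

**Assumption 2 (Ignorability and positivity).** Given $(X,U)$, each potential outcome is independent of $A$, and $e=P(A=1\mid X,U)$ lies in $(0,1)$.

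**Assumption 3 (Outcome model).** $E(Y\mid A,X,U)=V^\top\beta$ for some $\beta$.

**Assumption 4 (Moments).** For a known $\kappa\ge2$, we have $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. Moreover, $E(Y^4)$, $E\{(u^\top V)^4\}$ and $E\{(u^\top D)^2\}$ are at most $\kappa$ for every unit vector $u$.

These assumptions give $\beta=\Sigma^{-1}b$ and
$$
\tau=a^\top\Sigma^{-1}b. \tag{1}
$$
They allow dense coefficients and heteroskedastic errors. They do not specify the form of the distribution of $U$ given $(A,X,Y)$.

**Remark 1.** Our upper bounds use Assumption 3 only through (1). That identity also holds if $A/e-(1-A)/(1-e)=V^\top\alpha$ for some $\alpha$, because then $a=\Sigma\alpha$ and $\tau=\alpha^\top b$. The estimator below is doubly robust in this sense.

Three quantities govern the results:
$$
m=\frac{n_2^2}{n_2+p},\qquad
\sigma^2=\frac1{n_2}+\frac{p\vee q}{n_2^2},\qquad
\Lambda=\frac p{n_1}\vee\frac{\{q(p\vee q)\}^{1/2}}{n_2}.
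$$

## 3 Methodology and main results

### 3.1 A general strategy

When $p+q>n_2$, the least squares coefficients are not determined by the validation data. Theorem 2 below shows that if $p\ge n_2^{1+\epsilon}$, no estimator based on those data is uniformly consistent. There is then no initial estimator to improve. We instead use the main data at every step of an iterative solution of $\Sigma\beta=b$.

Fix an integer $T\ge2$ and let $w_t=\{T^{-1}+(T+1-t)^{-2}\}/3$ for $t=1,\dots,T$. These fractions sum to less than one.

**Step 1.** Form $T$ disjoint batches without looking at the data. Batch $t$ receives the fraction $w_t$, rounded down, of each of $\mathcal S_2$ and $\mathcal S_1\setminus\mathcal S_2$.

**Step 2.** In batch $t$, estimate each block of $a$, $b$ and $\Sigma$ by its average over the units that record it. Call the results $\hat a_t$, $\hat b_t$ and $\hat\Sigma_t$.

**Step 3.** Starting from $\hat\beta_0=0$, compute
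$$
\hat\beta_t=\hat\beta_{t-1}+\kappa^{-1}(\hat b_t-\hat\Sigma_t\hat\beta_{t-1})\quad(1\le t<T),\qquad
\hat\tau=\hat a_T^\top\hat\beta_{T-1}. \tag{2}
$$

No matrix needs to be formed or inverted, and the cost is linear in the number of recorded values. The recursion itself is a form of stochastic approximation. Unbiased estimation of a truncated Neumann series also underlies Robins et al. (2008), Agarwal et al. (2017) and Kong and Valiant (2018). The new point is its behavior when the blocks have very different dimensions and sample sizes.

**Theorem 1.** *Under Assumptions 1–4, if $2\le T\le n_2/6$, then*
$$
E(\hat\tau-\tau)^2\le Ce^{-2T/\kappa^2}+\{CT(1+\Lambda)\}^T\sigma^2. \tag{3}
$$
*If $\sigma\le c$ and $\Lambda\log(1/\sigma)\le c$, then $T=\lceil2\kappa^2\log(1/\sigma)\rceil$ gives*
$$
|E\hat\tau-\tau|\le C\sigma^2,\qquad E(\hat\tau-\tau)^2\le C\sigma^2. \tag{4}
$$

**Remark 2.** The iterates need not approach $\beta$. Their squared error can be of order $p/n_2$, which may diverge. Heuristically, an error of squared length $x$ in the second block creates noise of squared length $px/n_2$ in the first. This returns noise of squared length $pqx/n_2^2$ to the second. The round trip contracts when $n_2\gg(pq)^{1/2}$. The proof captures this by tracking the Frobenius norm of $\mathrm{cov}(\hat\beta_t)$, which stays small even when the trace diverges.

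### 3.2 Lower bounds and the consistency threshold

For lower bounds we use the main effects model, with $V_1=(1,2A-1,X^\top)^\top$, $V_2=U$ and $p\ge3$. Let $\mathcal P$ contain all distributions satisfying Assumptions 2–4 for these terms, where $\kappa$ exceeds an absolute constant. An error $x$ is *unavoidable* if, for every estimator $\tilde\tau$, some member of $\mathcal P$ gives $P(|\tilde\tau-\tau|\ge x)\ge1/4$.

**Theorem 2.** *Suppose that Assumption 1 holds.*

*(a) An error of $c\min(1,\sigma)$ is unavoidable.*

*(b) For every $\epsilon>0$ there is $c_\epsilon>0$ such that an error of $c_\epsilon$ is unavoidable whenever $\{q(p\vee q)\}^{1/2}/n_2\ge q^\epsilon$ or $p/n_1\ge p^\epsilon$.*

Part (a) and the first case of part (b) hold however large $n_1$ is. The distributions in the proof have Gaussian outcome errors and a logistic propensity score that is linear in $(X,U)$ on the logit scale. Adding these assumptions would therefore not help.

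For part (b), we connect the treatment to the outcome by a chain of hidden directions that alternate between two blocks of covariates. The sign of $\tau$ depends on the whole chain, and information about it decays at each link. The idea is related to information percolation (Polyanskiy and Wu, 2020). Our observations are not independent across pairs of covariates, so we prove the decay through a decomposition of Bauerschmidt and Bodineau (2019).

Theorems 1 and 2 give the main conclusion.

**Corollary 1.** *Suppose that Assumption 1 holds.*

*(a) Along any sequence of $(n_1,n_2,p,q)$ with $n_1\ge p$, an estimator that is consistent uniformly over $\mathcal P$ exists if and only if*
$$
m\to\infty\qquad\text{and}\qquad\limsup\frac{\log q}{\log m}\le1.
$$

*(b) If $m\ge C$, $q\log^2m\le cm$ and $p\log m\le cn_1$, then the minimax mean squared error over $\mathcal P$ is of exact order*
$$
\frac1m=\frac1{n_2}+\frac p{n_2^2}.
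$$

The boundary $q\asymp m$ is the same as $n_2\asymp\{q(p+q)\}^{1/2}$.

**Example 1.** Let $p=n_2^{3/2}$, $q=n_2^{1/3}$ and $n_1=n_2^2$. The main data alone do not identify $\tau$, and the validation data alone admit no uniformly consistent estimator. Together they estimate $\tau$ at the optimal rate $n_2^{-1/4}$.

### 3.3 Interval estimation

We avoid variance formulas by the device of Ibragimov and Müller (2010). Divide $\mathcal S_2$ and $\mathcal S_1\setminus\mathcal S_2$ into a fixed number $B\ge2$ of equal parts, discarding remainders. Compute (2) on each part, with $T$ chosen as for (4). Let $\bar\tau$ and $S$ be the mean and standard deviation of the $B$ estimates.

**Theorem 3.** *Suppose that Assumptions 1–4 hold, and that $E(Y^8)$, $E\{(u^\top V)^8\}$ and $E\{(u^\top D)^4\}$ are bounded by a fixed constant for all unit vectors $u$. Let $\sigma\to0$ and $\Lambda\log(1/\sigma)\to0$. For every fixed $\epsilon>0$, the interval*
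$$
\bar\tau\pm\big(t_{B-1,\,0.975}\,B^{-1/2}S+\epsilon\sigma\big)
$$
*has asymptotic coverage at least $95\%$ and expected length $O(\sigma)$, uniformly over these distributions. If the variance of a part's estimate is bounded below by a positive multiple of $\sigma^2$, that estimate is asymptotically normal and we may take $\epsilon=0$.*

## 4 Extensions

### 4.1 Multiple data sources

Let $V$ consist of blocks $V_1,\dots,V_G$ of dimensions $p_1,\dots,p_G$. Suppose that $K$ independent samples come from the same population, with $K$ and $G$ fixed. Each sample records $(A,Y)$ and a subset of the blocks, together with the corresponding blocks of $D$. Let $n_{gh}\ge1$ count the units that record both block $g$ and block $h$. Define
$$
n_*=\min_{g,h}n_{gh},\quad
\chi=\max_{g,h}\frac{p_g^{1/2}}{n_{gh}},\quad
\sigma^2=\frac1{n_*}+\chi^2,\quad
\Lambda=\max_{g,h}\frac{(p_gp_h)^{1/2}}{n_{gh}},
$$
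where $g=h$ is allowed. For the two sources $\mathcal S_2$ and $\mathcal S_1\setminus\mathcal S_2$, these agree with Section 2. Steps 1–3 apply after splitting every source into batches.

**Theorem 4.** *(a) Under Assumptions 2–4, the conclusions of Theorem 1 hold with $n_2/6$ replaced by $n_*/(3K)$.*

*(b) Consider the main effects model with $G\ge2$ and at least one covariate in each block. An error of $c\min(1,\sigma)$ is unavoidable. An error of $c_\epsilon$ is unavoidable if some pair satisfies*
$$
(p_gp_h)^{1/2}/n_{gh}\ge\min(p_g,p_h)^\epsilon.
$$

In particular, suppose that $d=\sum_gp_g\to\infty$ and that $\sigma$ is at most a fixed negative power of $d$. Letting $T$ grow slowly in (3), we find that uniformly consistent estimation is possible if and only if
$$
n_{gh}\ge(p_gp_h)^{1/2}d^{-o(1)}\quad\text{for all }g,h.
$$
The number of units with a complete record plays no role and may be zero.

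### 4.2 Arbitrary main data

Assumption 4 excludes some useful terms, such as indicators of rare diagnoses. When $V_2$ is bounded, we need no distribution for $V_1$ at all.

Treat all values on $\mathcal S_1$ as fixed, and stack them into $\mathbf V_1$, $\mathbf V_2$ and $\mathbf Y$. Let $\mathbf V_1$ have rank $p$ and hat matrix $H$. With $\bar D_1$ the average of the first block of $D$, put $\omega=n_1\mathbf V_1(\mathbf V_1^\top\mathbf V_1)^{-1}\bar D_1$. The regression estimate that ignores $U$ is $\hat\tau_{1,\mathrm{ep}}=\omega^\top\mathbf Y/n_1$. By partitioned regression, the estimate we would obtain with $U$ measured on everyone is
$$
\hat\tau_{\mathrm{full}}=\hat\tau_{1,\mathrm{ep}}+a_\circ^\top\Sigma_\circ^{-1}b_\circ,
$$
where
$$
a_\circ=\frac1{n_1}\sum_i(D_{2i}-\omega_iV_{2i}),\quad
b_\circ=\frac{\mathbf V_2^\top(I-H)\mathbf Y}{n_1},\quad
\Sigma_\circ=\frac{\mathbf V_2^\top(I-H)\mathbf V_2}{n_1}.
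$$

Draw $n_2$ validation units uniformly with replacement. Such draws can be generated from a simple random sample of size $n_2$ by repeating units at random. Batch the draws with the fractions $w_t$. The main data determine $\omega$ and $(I-H)\mathbf Y$, so sample averages estimate $a_\circ$ and $b_\circ$. For a batch $i_1,\dots,i_r$, estimate $\Sigma_\circ$ by
$$
\frac1r\sum_jV_{2i_j}V_{2i_j}^\top-\frac{n_1}{r(r-1)}\sum_{j\ne l}H_{i_ji_l}V_{2i_j}V_{2i_l}^\top. \tag{5}
$$
Apply (2) to these estimates with $T=\lceil\kappa^2\log m\rceil$, and add $\hat\tau_{1,\mathrm{ep}}$ to obtain $\hat\tau_\circ$.

**Theorem 5.** *Suppose that $\max_i|V_{2i}|^2$, $\max_i|D_{2i}|^2$, $|\mathbf Y|^2/n_1$ and $|\omega|^2/n_1$ are at most $\kappa$, and that $\Sigma_\circ\succeq\kappa^{-1}I$. If $m\ge C$, then, over the sampling of the validation units alone,*
$$
E(\hat\tau_\circ-\hat\tau_{\mathrm{full}})^2\le C/m.
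$$

The bound on $\omega$ is an overlap condition that can be checked in the main data. Because $p\le n_1$, a validation size $n_2\gg n_1^{1/2}$ suffices under these conditions, however many terms the adjustment uses.

### 4.3 Design issue: sample sizes for a given accuracy

By (4), a root mean squared error of $\epsilon\le1/2$ is attainable with
$$
n_2\asymp\frac1{\epsilon^2}+\frac{(p+q)^{1/2}}\epsilon+\{q(p+q)\}^{1/2}\log\frac1\epsilon,\qquad
n_1\asymp n_2+p\log\frac1\epsilon.
$$
For fixed accuracy and $p\gg q$, the validated fraction is of order $(q/p)^{1/2}$. The allocation rule of Yang and Ding (2020, Section 4.2) is based on a first-order variance and does not contain these dimension terms.

## 5 Relaxing Assumption 1

An investigator might try to beat the threshold by choosing the validation units well. We therefore allow every design with a fixed budget.

**Assumption 5.** At most $n_2$ units are validated, one at a time. Each choice may depend on all the main data, on the values of $U$ obtained so far, and on independent randomization.

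This covers outcome-dependent, matched and multiwave sampling.

**Theorem 6.** *Let $\ell=\log(3n_1)$. Under every design satisfying Assumption 5, an error of*
$$
c\min\left\{1,\ \frac1{n_2^{1/2}}+\frac{(p\vee q)^{1/2}}{\ell^{1/2}n_2}\right\}
$$
*is unavoidable. An error of $c_\epsilon$ is unavoidable if $\{q(p\vee q)\}^{1/2}/n_2\ge\ell q^\epsilon$.*

When $n_1$, $p$ and $q$ are powers of $n_2$, simple random sampling thus has the best possible exponents, both for the threshold and for the rate in Corollary 1(b).

## 6 Discussion

Least squares on the validation data spends one degree of freedom on each term in $V_1$, leaving $n_2-p$. With the main data, this number is replaced by $n_2^2/(n_2+p)$. The two are close when $p\ll n_2$, which is the setting of the classical efficiency comparisons. When $p\gg n_2$, only the second is positive, and the main data can decide whether the effect is estimable at all.

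Our results have limits. They concern models that are linear in the chosen terms, and do not cover a logistic outcome link. The lower bounds use Gaussian covariates, whose propensity scores are positive but not bounded away from zero. We obtain the order of the risk but not its constant, so the estimator of Yang and Ding (2020) may be preferable in low dimensions. Near the threshold, between the regimes of Corollary 1(b) and Theorem 2(b), we characterize consistency but not the exact rate.

# Supplementary material

We use the notation of Section 4.1. Under Assumption 1, conditioning on $\mathcal S_2$ gives the case $K=G=2$, with $n_{11}=n_1$ and $n_{12}=n_{22}=n_2$.

## S1 A lemma for the recursion

Put $R=I-\Sigma/\kappa$ and $\varrho=1-\kappa^{-2}$, so that $0\preceq R\preceq\varrho I$. Note that $w_t^{-1}\le3\min\{T,(T+1-t)^2\}$.

**Lemma S1.** *Let $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$, $|a|,|b|\le C$ and $\nu\in\{1,2\}$. Suppose that $(\hat a_t,\hat b_t,\hat\Sigma_t)$ are unbiased, independent over $t$, and satisfy, for all $u$ and $x$,*
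$$
\mathrm{var}\{u^\top(\hat b_t-\hat\Sigma_tx)\}+\mathrm{var}(u^\top\hat a_t)\le Cw_t^{-\nu}\sum_{g,h}\frac{|u_g|^2(1+|x_h|^2)}{n_{gh}}. \tag{S1}
$$
*Then (2) satisfies*
$$
|E\hat\tau-a^\top\Sigma^{-1}b|\le C\varrho^T,\qquad \mathrm{var}(\hat\tau)\le\{CT^\nu(1+\Lambda)\}^T\sigma^2.
$$
*If $T^\nu\Lambda\le c$, then $\mathrm{var}(\hat\tau)\le C\sigma^2$.*

*Proof.* Let $\zeta_t(x)=\kappa^{-1}\{\hat b_t-b-(\hat\Sigma_t-\Sigma)x\}$. Then
$$
\hat\beta_t=R\hat\beta_{t-1}+b/\kappa+\zeta_t(\hat\beta_{t-1}),
$$
and the last term has mean zero given the earlier batches. Hence $E\hat\beta_t=(I-R^t)\Sigma^{-1}b$. This gives the bias bound and $|E\hat\beta_t|\le C$.

Write $\Gamma_t=\mathrm{cov}(\hat\beta_t)$, $F_t=\|\Gamma_t\|_F$ and $N_t=\mathrm{cov}\{\zeta_t(\hat\beta_{t-1})\}$. Then $\Gamma_t=R\Gamma_{t-1}R+N_t$. By the Cauchy–Schwarz inequality, the $h$th diagonal block of $\Gamma_t$ has trace at most $p_h^{1/2}F_t$. So (S1) bounds $N_t$, in the semidefinite order, by the block diagonal matrix whose $g$th block is
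$$
Cw_t^{-\nu}\sum_h\frac{1+p_h^{1/2}F_{t-1}}{n_{gh}}\,I_{p_g}.
$$
Both matrix norms are monotone on positive semidefinite matrices. Therefore
$$
F_t\le\varrho^2F_{t-1}+Cw_t^{-\nu}(\chi+\Lambda F_{t-1}),\qquad
\|N_t\|\le Cw_t^{-\nu}(n_*^{-1}+\chi F_{t-1}). \tag{S2}
$$

Define $M_t(x)=a^\top R^{T-1-t}\zeta_t(x)$ for $t<T$, and $M_T(x)=(\hat a_T-a)^\top x$. Then $\hat\tau-E\hat\tau=\sum_{t\le T}M_t(\hat\beta_{t-1})$ is a sum of martingale differences. By (S2) for $t<T$ and (S1) for $t=T$,
$$
E\{M_t(\hat\beta_{t-1})^2\}\le C\varrho^{2(T-t)}w_t^{-\nu}(n_*^{-1}+\chi F_{t-1}). \tag{S3}
$$
In all cases, (S2) gives $F_t+\chi\le CT^\nu(1+\Lambda)(F_{t-1}+\chi)$, with $F_0=0$. Iterating and summing (S3) proves the first variance bound.

If $T^\nu\Lambda\le c$, then $Cw_t^{-\nu}\Lambda\le\varrho-\varrho^2$. Thus $F_t\le\varrho F_{t-1}+C\chi(T+1-t)^4$, and
$$
F_t\le C\chi\sum_{j\ge0}\varrho^j(T+1-t+j)^4\le C\chi(T+1-t)^4. \tag{S4}
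$$
The right side of (S3) is now at most $C\varrho^{2(T-t)}(T+2-t)^8\sigma^2$. These terms sum to at most $C\sigma^2$. ∎

## S2 Proofs of Theorems 1, 4(a) and 5

*Theorems 1 and 4(a).* For each pair $(g,h)$, some source that records both blocks has at least $n_{gh}/K$ units. If $T\le n_*/(3K)$, batch $t$ therefore has at least $w_tn_{gh}/(2K)$ units recording the pair.

The variable $u^\top(\hat b_t-\hat\Sigma_tx)$ is a signed sum of $G+G^2$ sample averages. Their summands are $(u_g^\top V_g)Y$ and $(u_g^\top V_g)(x_h^\top V_h)$, with second moments at most $\kappa|u_g|^2$ and $\kappa|u_g|^2|x_h|^2$. Likewise $E(u_g^\top D_g)^2\le\kappa|u_g|^2$. Thus (S1) holds with $\nu=1$, and Lemma S1 gives (3).

For (4), the stated $T$ satisfies $\varrho^T\le\sigma^2$ and $T\Lambda\le c$. It also satisfies $T\le n_*/(3K)$, because $n_*\ge\sigma^{-2}$ and $\sigma$ is small. ∎

*Theorem 5.* The hypotheses give $|a_\circ|,|b_\circ|\le C$ and $q/\kappa\le\mathrm{tr}\,\Sigma_\circ\le\kappa$. All batch estimates are unbiased. In a batch of size $r$, each ordinary average has variance at most $C/r$ in unit directions.

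For unit vectors $u$ and $x$, the second term of (5) gives a U-statistic with kernel $\psi(i,j)=n_1H_{ij}(u^\top V_{2i})(x^\top V_{2j})$. Its conditional mean given $i$ is $(u^\top V_{2i})(H\mathbf V_2x)_i$. This has second moment at most $\kappa^2$, because $H$ is a projection. The same holds given $j$. Also $E\psi^2\le\kappa^2\|H\|_F^2=\kappa^2p$. Hoeffding's decomposition bounds the variance by
$$
C(r^{-1}+pr^{-2})\le Cw_t^{-2}/m.
$$
So (S1) holds with $\nu=2$, one block of dimension $q$, and $m$ in place of $n_{11}$. Since $q\le\kappa^2$, we have $T^2q/m\le c$ when $m\ge C$. Lemma S1 completes the proof. ∎

## S3 Proof of Theorem 3

Passing to one of the $B$ parts changes $\sigma$ and $\Lambda$ by bounded factors. We therefore study $\hat\tau$ along an arbitrary sequence of admissible distributions. Write $n=n_2$ and $d=p+q$, so that $n\sigma^2\asymp1+d/n$.

The bias is $o(\sigma)$. By (S3) and (S4), the terms $M_t(\hat\beta_{t-1})$ with $t\le T-J$ have total variance at most $\delta_J\sigma^2$, where $\delta_J\to0$ as $J\to\infty$. Fix $J$, consider $t>T-J$, and let constants depend on $J$.

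For fixed $x$, $M_t(x)$ is a sum of independent centered terms, one for each unit in batch $t$. Their fourth moments sum to at most $C(1+|x|^2)^2/n^3$. The variance $Q_t(x)$ of $M_t(x)$ is a quadratic form in $(1,x)$ with operator norm at most $C/n$. By (S4),
$$
E(1+|\hat\beta_{t-1}|^2)\le C(1+d^{1/2}\chi)\le Cn\sigma^2.
$$
The conditional fourth moments thus sum to $O_P(\sigma^4/n)$, which gives the conditional Lindeberg condition.

We next show that $Q_t(\hat\beta_{t-1})$ concentrates. Define
$$
\tilde\beta=E\hat\beta_{t-1}+\sum_{j<t}R^{t-1-j}\zeta_j(E\hat\beta_{j-1}).
$$
Then $\hat\beta_{t-1}-\tilde\beta$ is the sum of the martingale differences $-\kappa^{-1}R^{t-1-j}(\hat\Sigma_j-\Sigma)(\hat\beta_{j-1}-E\hat\beta_{j-1})$. Hence
$$
E|\hat\beta_{t-1}-\tilde\beta|^2
\le C\sum_{j<t}\frac{\varrho^{2(t-1-j)}}{w_j}\sum_{g,h}\frac{p_gp_h^{1/2}F_{j-1}}{n_{gh}}
\le C\Lambda d^{1/2}\chi=o(n\sigma^2).
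$$
By the Cauchy–Schwarz inequality, $E|Q_t(\hat\beta_{t-1})-Q_t(\tilde\beta)|=o(\sigma^2)$.

Now $\tilde\beta-E\tilde\beta=\sum_i\Delta_i$ is a sum of independent centered vectors, one for each unit. Its covariance $\Gamma$ satisfies $\|\Gamma\|\le C/n$. The eighth moments give $\sum_iE|\Delta_i|^4\le Cd^2/n^3$. Separating the linear, off-diagonal and diagonal terms of the quadratic form yields
$$
\mathrm{var}\{Q_t(\tilde\beta)\}\le\frac C{n^2}\Big(\|\Gamma\|+\|\Gamma\|_F^2+\sum_iE|\Delta_i|^4\Big)\le\frac{C\sigma^4}n.
$$
Thus $Q_t(\hat\beta_{t-1})-EQ_t(\hat\beta_{t-1})=o_P(\sigma^2)$.

Every subsequence has a further subsequence on which $E\{M_{T-j}(\hat\beta_{T-j-1})^2\}/\sigma^2$ converges for each $j\ge0$. A martingale array that satisfies the conditional Lindeberg condition, and whose total conditional variance converges to a constant, has a centered normal limit with that variance (Hall and Heyde, 1980, Corollary 3.1). Applying this and letting $J\to\infty$ gives
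$$
(\hat\tau-\tau)/\sigma\to\mathcal N(0,v),\qquad v=\lim\mathrm{var}(\hat\tau)/\sigma^2.
$$
The $B$ estimates are independent and identically distributed. If $v>0$, their $t$ statistic has a Student limit. If $v=0$, then $|\bar\tau-\tau|\le\epsilon\sigma$ with probability tending to one. The sequence was arbitrary, so coverage is uniform. The length bound follows from (4). ∎

## S4 Lemmas for the lower bounds

We use three standard facts.

- If the values of $\tau$ under two priors are at least $2x$ apart, and the two laws of the data are within total variation $1/2$, then an error of $x$ is unavoidable.
- A martingale $M$ with conditionally Gaussian increments and total conditional variance $\mathcal V$ satisfies $P(|M|>x,\mathcal V\le v)\le2e^{-x^2/(2v)}$.
- The unit sphere of $\mathbb R^j$ has a $1/4$-net of size at most $9^j$, and such nets determine operator norms up to a factor of two. See Vershynin (2018, Chapter 4), which also has the bounds on Gaussian matrices used below.

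### S4.1 A family of distributions

Let $\tilde A=2A-1$ be a uniform sign, $Y\sim\mathcal N(0,1)$ and $\mathcal X'\sim\mathcal N(0,\Psi)$, all independent. Let the vector of all covariates be
$$
\mathcal X=\alpha\tilde A+\gamma Y+\mathcal X',\qquad|\alpha|,|\gamma|\le1,\qquad I/4\preceq\Psi\preceq2I.
$$
Gaussian conditioning shows that $Y$ equals $\gamma^\top\Psi^{-1}(\mathcal X-\alpha\tilde A)/(1+\gamma^\top\Psi^{-1}\gamma)$ plus a normal error independent of $(A,\mathcal X)$. Set
$$
\tau=-\frac{2\alpha^\top\Psi^{-1}\gamma}{1+\gamma^\top\Psi^{-1}\gamma},\qquad Y(j)=Y+(j-A)\tau\quad(j=0,1). \tag{S5}
$$
The covariates are Gaussian in each arm with a common covariance, so the propensity score is logistic. Assumptions 2 and 3 hold. Moreover,
$$
E(u_0+u_1\tilde A+u^\top\mathcal X)^2=u_0^2+(u_1+u^\top\alpha)^2+(u^\top\gamma)^2+u^\top\Psi u.
$$
Together with Gaussian moment bounds, this gives Assumption 4 with an absolute $\kappa$.

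### S4.2 Links

Fix a unit vector $u$ and $0\le\theta\le1/2$. Let $w$ be uniform on the unit sphere of $\mathbb R^{p_0}$. A *link* assigns to each unit the variables
$$
W\sim\mathcal N(0,I_{p_0}),\qquad Z^\circ=\theta^{1/2}(w^\top W)u+(I-\theta uu^\top)^{1/2}\varepsilon,
$$
where $\varepsilon$ is independent standard normal and $w$ is common to all units. For every $(w,u,\theta)$, each of $W$ and $Z^\circ$ is marginally standard normal.

Suppose that $W$ is seen for all units, and that $Z^\circ$ is revealed for $n$ distinct units chosen sequentially. The choices may also use randomness independent of the link. Suppose that the ordered list of chosen units belongs to a fixed collection of at most $e^{n\ell}$ lists, with $\ell\ge1$. Stack the chosen rows into $\mathbf W$ and $\mathbf Z$. Let $L$ be the lower triangular Cholesky factor in
$$
LL^\top=(1-\theta)I+\theta\,\mathbf W\mathbf W^\top/p_0.
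$$
The $i$th rows of $L$ and $L^{-1}$ are known once the $i$th unit is chosen.

**Lemma S2.** *Let $x\ge1$ and $p_0\ge C(n\ell+x)$.*

*(a) Replacing the law of $w$ by $\mathcal N(0,I/p_0)$ changes the law of the data by at most $Cn/p_0$ in total variation.*

*(b) After this replacement, the likelihood ratio against $\theta=0$ is*
$$
(\det L)^{-1}\exp\{\tfrac12u^\top\mathbf Z^\top(I-L^{-\top}L^{-1})\mathbf Zu\}.
$$
*Moreover, $\mathbf Z=\mathcal E+(L-I)\mathcal Euu^\top$, where the $i$th row of $\mathcal E$ is standard normal given all that is known when the $i$th unit has been chosen.*

*(c) With probability at least $1-e^{-x}$, every list in the collection has $\|L-I\|\le C\theta\{(n\ell+x)/p_0\}^{1/2}$.*

*Proof.* (a) Condition on all randomness except $w$. The data are then determined by $n$ adaptive linear measurements of $w$, which we may orthonormalize. For a rotation invariant $w$, the unmeasured component remains rotation invariant after each measurement. By induction, the answers have the law of the first $n$ coordinates of $w$. For $n\le p_0-4$, the laws of these coordinates under the two priors differ by at most $2(n+3)/(p_0-n-3)$ in total variation (Diaconis and Freedman, 1987, Theorem 1).

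(b) The selection probabilities depend only on observed values and cancel from the likelihood ratio. For a fixed list, given all $W$'s, we have $\mathbf Zu\sim\mathcal N(0,LL^\top)$. The components orthogonal to $u$ are independent standard normal. This gives the ratio. Define $\mathcal E=\mathbf Z(I-uu^\top)+L^{-1}\mathbf Zuu^\top$. The $i$th entry of $L^{-1}\mathbf Zu$ is the standardized prediction error for the $i$th chosen unit, which proves the second claim.

(c) Put $\iota=\{(n\ell+x)/p_0\}^{1/2}$. By a union bound, with probability at least $1-e^{-x}/2$ all lists satisfy $\|\mathbf W\mathbf W^\top/p_0-I\|\le C\iota\le1$.

Fix a list. Let $L_{<i}$ be the leading block of order $i-1$, and let $\mathbf W_{<i}$ contain the first $i-1$ rows. The part of row $i$ of $L$ to the left of the diagonal is
$$
l_i=B_iW_i,\qquad B_i=\theta L_{<i}^{-1}\mathbf W_{<i}/p_0.
$$
The matrix $B_i$ depends only on earlier rows. Since $\|L_{<i}^{-1}\|\le2^{1/2}$, we have $\|B_i\|\le2\theta p_0^{-1/2}$ on the preceding event. For unit vectors $y$ and $z$, the martingale $\sum_iy_iz_{<i}^\top B_iW_i$ has Gaussian increments, and its total conditional variance is at most $4\theta^2/p_0$ on that event.

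A union bound over two nets and all lists bounds the norm of the off-diagonal part of $L$ by $C\theta\iota$, outside a further event of probability $e^{-x}/2$. Finally,
$$
|L_{ii}-1|\le|L_{ii}^2-1|\le\theta\big||W_i|^2/p_0-1\big|+|l_i|^2\le C\theta\iota.\qquad∎
$$

### S4.3 Decay of information along a chain

**Lemma S3.** *Let $k\ge3$, and let $J_1,\dots,J_k$ be symmetric $2r\times2r$ matrices with norms at most $\delta\le1/8$. Let $y_t$ stack $\xi_{t-1}$ and $\xi_t$. Define*
$$
\mathcal Z(x,x')=\sum_{\xi_1,\dots,\xi_{k-1}\in\{\pm1\}^r}\exp\Big(\frac12\sum_{t=1}^ky_t^\top J_ty_t\Big),\qquad\xi_0=x\mathbf 1,\quad\xi_k=x'\mathbf 1.
$$
*Then $|\log\mathcal Z(1,1)-\log\mathcal Z(1,-1)|\le r(4\delta)^k$.*

*Proof.* Reversing all signs gives $\mathcal Z(-x,-x')=\mathcal Z(x,x')$. Hence
$$
2\log\frac{\mathcal Z(1,1)}{\mathcal Z(1,-1)}=\int_{-1}^1\!\int_{-1}^1\partial_x\partial_{x'}\log\mathcal Z\;dx\,dx'. \tag{S6}
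$$
Fix $(x,x')$, and give $\xi=(\xi_1,\dots,\xi_{k-1})$ the law proportional to the summand. The integrand is $\mathrm{cov}(h^\top\xi_1,h'^\top\xi_{k-1})$ for vectors with $|h|,|h'|\le\delta r^{1/2}$. Only adjacent layers interact, so $\xi_1,\dots,\xi_{k-1}$ form a Markov chain.

The law of $\xi$ is proportional to $\exp(\xi^\top J\xi/2+h_0^\top\xi)$ for some $h_0$ and some symmetric $J$ with $\|J\|\le2\delta$. Since $|\xi|$ is constant, we may replace $J$ by $J+2\delta I=M^2$, with $M$ symmetric and $\|M\|^2\le4\delta$. Following Bauerschmidt and Bodineau (2019), draw $\phi\mid\xi\sim\mathcal N(M\xi,I)$. The joint density is proportional to
$$
\exp\{-|\phi|^2/2+(M\phi+h_0)^\top\xi\}.
$$
Given $\phi$, the coordinates of $\xi$ are therefore independent, and $\mathrm{cov}(\xi\mid\phi)\preceq I$. The negative log density of $\phi$ has Hessian $I-M\,\mathrm{cov}(\xi\mid\phi)M\succeq(1-4\delta)I$.

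Under this Hessian bound, the inequality of Brascamp and Lieb (1976) states that $\mathrm{var}\{F(\phi)\}\le(1-4\delta)^{-1}E|\nabla F|^2$ for smooth $F$. For any $f=f(\xi)$, we have
$$
\nabla E(f\mid\phi)=M\,\mathrm{cov}(\xi,f\mid\phi),\qquad|\mathrm{cov}(\xi,f\mid\phi)|^2\le\mathrm{var}(f\mid\phi).
$$
Thus $\mathrm{var}\{E(f\mid\phi)\}\le4\delta(1-4\delta)^{-1}E\,\mathrm{var}(f\mid\phi)$. By the law of total variance,
$$
\mathrm{var}\{E(f\mid\phi)\}\le4\delta\,\mathrm{var}(f),\qquad\mathrm{var}(f)\le2E\,\mathrm{var}(f\mid\phi). \tag{S7}
$$

A function of $\xi_t$ and a function of $\xi_{t+1}$ are independent given $\phi$. By the first inequality in (S7), their correlation is at most $4\delta$ in absolute value. So each step of the Markov chain contracts centered functions by $4\delta$ in $L^2$. The second inequality bounds the variances of $h^\top\xi_1$ and $h'^\top\xi_{k-1}$ by $2\delta^2r$. The integrand in (S6) is therefore at most $2\delta^2r(4\delta)^{k-2}$ in absolute value, and the lemma follows. ∎

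## S5 Proofs of Theorems 2, 4(b) and 6

Take $\ell=1$ for the fixed designs of Theorems 2 and 4, and $\ell=\log(3n_1)$ for Theorem 6. In the latter case we may assume that exactly $n_2$ distinct units are validated. All distributions belong to the family of Section S4.1. Covariates that are not mentioned are independent standard normal.

### S5.1 The first term of the rate

For two-phase sampling, let $e_j$ be a coordinate vector belonging to $U$. Take $\Psi=I$, $\gamma=e_j$ and $\alpha=\theta e_j$, so that $\tau=-\theta$. The law of the main data does not depend on $\theta$. Under any design, the Kullback–Leibler divergence from the case $\theta=0$ is $n_2\theta^2/2$. With $\theta=n_2^{-1/2}$, Pinsker's inequality shows that an error of $cn_2^{-1/2}$ is unavoidable.

For multiple sources, $n_*$ is attained by two distinct blocks. Choose coordinates $j$ and $l$ in them. Take $\alpha=e_j$, $\gamma=e_l$ and $\Psi=I+\theta(e_je_l^\top+e_le_j^\top)$, with $\theta=n_*^{-1/2}/2$. Then $\tau=2\theta/(2-\theta^2)$. Only $n_*$ units have a law that depends on $\theta$, and each contributes divergence at most $\theta^2$. So an error of $cn_*^{-1/2}$ is unavoidable.

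### S5.2 Reduction to two groups of covariates

For the remaining bounds, fix a pair $(g,h)$ and write $n=n_{gh}$. We use disjoint groups of covariates $W$ and $Z$, taken from blocks $g$ and $h$. For Theorem 6, block $h$ is $U$ and block $g$ is the larger block.

Within each construction, $\alpha$ and $\gamma$ are fixed and supported on $Z$. Only the covariance between $W$ and $Z'$ varies, where $Z'$ is the $Z$ part of $\mathcal X'$. A record that omits $W$ or omits $Z$ thus has a fixed law. Under a fixed design we may discard such records, leaving one list of $n$ units. Under Assumption 5 we reveal $W$ for all units, which can only help the estimator. There are then at most $n_1^n\le e^{n\ell}$ lists. Lemma S2 applies in both cases.

### S5.3 The second term of the rate

We show that an error of $c\min\{1,(p_g/\ell)^{1/2}/n\}$ is unavoidable. If $p_g\le Cn\ell$, this follows from Section S5.1.

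Otherwise, let $Z$ be one covariate and let $W$ have dimension $p_0\ge p_g/2$. Let $(W,Z')$ be a link with $u=1$, and let $\alpha=\gamma$ be the coordinate vector of $Z$. By (S5), $\tau=-2/(2-\theta)$ for every $w$. This differs by at least $\theta/2$ from its value at $\theta=0$.

Apply Lemma S2 with $x=\log 100$. The Gaussian replacement costs at most $0.01$ in total variation. Outside an event for the $W$'s of probability $0.01$, all lists have
$$
\|L-I\|\le\eta=C\theta(n\ell/p_0)^{1/2}\le1/2.
$$
Condition on such $W$'s. The rows of $L$ are predictable, so $E\{\mathcal E^\top(L-I)\mathcal E\}=E\,\mathrm{tr}(L-I)$. By Lemma S2(b), the divergence from $\theta=0$ equals
$$
E\Big\{\sum_i(L_{ii}-1-\log L_{ii})+\tfrac12|(L-I)\mathcal E|^2\Big\}\le2n\eta^2.
$$
For $\theta=c\min\{1,(p_g/\ell)^{1/2}/n\}$, the total variation is below $1/2$. Maximizing over pairs proves the rate bounds in all three theorems.

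### S5.4 The threshold

Let $p_g\ge p_h=s$ and $\lambda=(p_gs)^{1/2}/n$. In every case to be proved, some pair satisfies $\lambda\ge\ell s^\epsilon$. We may assume $\epsilon\le1$, and constants now depend on $\epsilon$. Since $(p_g/\ell)^{1/2}/n\ge s^{-1/2}$, Section S5.3 settles bounded $s$. We may therefore take $s$ larger than any given constant.

**Construction.** Let $k=\lceil3/\epsilon\rceil$. Choose $k$ disjoint groups $W^{(1)},\dots,W^{(k)}$ in block $g$, each of dimension $p_0\asymp p_g$. Let $Z$ consist of layers $0,\dots,k$ in block $h$, each of dimension $r\asymp s$.

Let $\xi_1,\dots,\xi_{k-1}$ be independent and uniform on $\{\pm1\}^r$, and let $\xi_0=\mathbf 1$. The two hypotheses are $\xi_k=\mathbf 1$ and $\xi_k=-\mathbf 1$. Let $y_t$ stack $\xi_{t-1}$ and $\xi_t$. Given the signs, let $(W^{(t)},Z^{(t)})$ be independent links with $\theta=1/2$ and directions $u_t=y_t/(2r)^{1/2}$.

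Layer $t$ of $Z'$ is $2^{-1/2}$ times the sum of the second half of $Z^{(t)}$ and the first half of $Z^{(t+1)}$. At the two ends, the missing half is replaced by an independent standard normal vector. Then $Z'$ is standard normal for all parameter values, as Section S5.2 requires.

**Separation of the effects.** Let $v_t$ equal $\xi_t/r^{1/2}$ on layer $t$ and zero elsewhere. These vectors are orthonormal, and
$$
\Omega=\mathrm{cov}(Z'\mid W)=I-\frac18\sum_{t=1}^k(v_{t-1}+v_t)(v_{t-1}+v_t)^\top.
$$
We have $\|I-\Omega\|\le1/2$. The cross-covariance of $W$ and $Z'$ thus has norm at most $2^{-1/2}$, so $I/4\preceq\Psi\preceq2I$. The $Z$ block of $\Psi^{-1}$ is $\Omega^{-1}$.

In the basis $v_0,\dots,v_k$, the matrix $I-\Omega$ has nonnegative entries, and those next to the diagonal equal $1/8$. The Neumann series gives $v_0^\top\Omega^{-1}v_k\ge8^{-k}$. Also $v_k^\top\Omega^{-1}v_k\le2$.

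Let $\alpha$ and $\gamma$ equal $\mathbf 1/r^{1/2}$ on layers $0$ and $k$, respectively. Then $\alpha=v_0$ and $\gamma=\pm v_k$. By (S5), $\tau$ has opposite signs under the two hypotheses, and $|\tau|\ge(2/3)8^{-k}$.

**The likelihood.** For each chosen unit, reveal every $Z^{(t)}$ and the two extra normal vectors. Together with $(A,Y)$, these determine $Z$. Apply Lemma S2(a) to one link at a time. Because $p_g/n\ge\lambda\ge\ell s^\epsilon$, its hypothesis holds, and the total cost is at most $Cs^{-\epsilon}$. By Lemma S2(c) with $x=\log(100k)$, outside an event for the $W$'s of probability $0.01$, every link and list satisfies
$$
\|L_t-I\|\le\eta=C(n\ell/p_g)^{1/2}\le1/2.
$$
Define the observable matrices
$$
\Xi_t=I-L_t^{-1},\qquad
J_t=\frac1{2r}\big\{\mathbf Z_t^\top(I-L_t^{-\top}L_t^{-1})\mathbf Z_t-2\,\mathrm{tr}(\Xi_t)I\big\}.
$$
By Lemma S2(b) and $|y_t|^2=2r$, the likelihood is $\exp(\sum_ty_t^\top J_ty_t/2)$ times a factor that does not depend on the signs. The likelihood ratio of the two hypotheses is therefore $\mathcal Z(1,1)/\mathcal Z(1,-1)$, in the notation of Lemma S3.

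**The norm of $J_t$.** Condition on the signs and on $W$'s outside the exceptional event, and drop the index $t$. We have
$$
\|\Xi\|\le2\eta,\qquad I-L^{-\top}L^{-1}=\Xi+\Xi^\top-\Xi^\top\Xi,\qquad\|\mathbf Z-\mathcal E\|\le\eta\|\mathcal E\|.
$$
Consequently,
$$
2r\|J\|\le\|\mathcal E^\top(\Xi+\Xi^\top)\mathcal E-2\,\mathrm{tr}(\Xi)I\|+C\eta^2\|\mathcal E\|^2. \tag{S8}
$$
The $n\times2r$ matrix $\mathcal E$ has independent standard normal entries. So $\|\mathcal E\|^2\le C(n+r)$ with probability at least $1-e^{-r}$.

For a fixed unit vector $x\in\mathbb R^{2r}$, put $z=\mathcal Ex$. The matrix $\Xi$ is lower triangular with predictable rows, so
$$
z^\top\Xi z-\mathrm{tr}\,\Xi=\sum_i\Xi_{ii}(z_i^2-1)+\sum_iz_i\sum_{j<i}\Xi_{ij}z_j
$$
is a sum of two martingales. An increment of the first has conditional moment generating function at most $\exp(C\eta^2\vartheta^2)$ at any $|\vartheta|\le c/\eta$. The second has Gaussian increments, with total conditional variance at most $16\eta^2\|\mathcal E\|^2$.

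On the event bounding $\|\mathcal E\|$, both martingales are therefore at most $C\eta\{r(n+r)\}^{1/2}$ in absolute value, except with probability $e^{-10r}$. A union bound over a net of size $9^{2r}$, together with (S8), gives
$$
\|J\|\le C\{\eta(1+n/r)^{1/2}+\eta^2(1+n/r)\}
$$
with probability at least $1-2e^{-r}$. Finally,
$$
\eta^2(1+n/r)\le C\ell\Big(\frac n{p_g}+\frac{n^2}{p_gs}\Big)\le C\ell(\lambda^{-1}+\lambda^{-2})\le Cs^{-\epsilon}.
$$

**Conclusion.** Under either hypothesis, all $\|J_t\|$ are at most $\delta=Cs^{-\epsilon/2}$ with probability at least $0.99-2ke^{-r}$. On this event, Lemma S3 bounds the absolute log likelihood ratio by $r(4\delta)^k\le Cs^{-1/2}$. The total variation between the two original laws of the data is thus at most
$$
0.01+2ke^{-r}+Cs^{-1/2}+Cs^{-\epsilon},
$$
which is below $1/2$ for large $s$. An error of $(2/3)8^{-k}$ is unavoidable. ∎

## S6 Proof of Corollary 1

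Since $1/m=1/n_2+p/n_2^2$ and $m\le n_2$,
$$
\frac1m\le\sigma^2\le\frac1m+\frac q{m^2},\qquad
\Lambda\le\max\Big\{\frac p{n_1},\Big(\frac qm\Big)^{1/2},\frac qm\Big\}.
$$
Part (b) follows from (4) and Theorem 2(a).

For sufficiency in part (a), the conditions give $\sigma^2\le m^{-1+o(1)}$ and $1+\Lambda\le m^{o(1)}$. The second term of (3) then tends to zero for each fixed $T$. Both terms tend to zero if $T\to\infty$ slowly enough.

For necessity, Theorem 2(a) forces $m\to\infty$. Suppose that $q\ge m^{1+\delta}$ along a subsequence, for some $\delta>0$. With $\lambda=\{q(p\vee q)\}^{1/2}/n_2$,
$$
q^{\delta/(1+\delta)}\le\frac qm=\frac q{n_2}+\frac{pq}{n_2^2}\le\lambda+\lambda^2.
$$
Hence $\lambda\ge q^{\delta/(3+3\delta)}$ eventually along that subsequence, and Theorem 2(b) rules out uniform consistency. ∎
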